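\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\yo}{y^{\circ}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\OR}{\Omega_{\mathcal{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PPAD}{\mathsf{PPAD}}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\poly}{poly}
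\DeclareMathOperator*{\argmax}{arg\,max}

\title{Optimistic Mirror Descent with Alternating Predictions Attains the Optimal Exponent for Nash or Strong Coarse Correlated Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that two players who run \emph{optimistic mirror descent (OMD)} in a bimatrix game, with an alternating prediction mechanism, either reach an \emph{$\epsilon$-approximate Nash equilibrium (NE)} or generate an \emph{$\Omega(\epsilon^{3/2})$-strong coarse correlated equilibrium (CCE)} within $O(\epsilon^{-9/2})$ repetitions. The previous guarantee, obtained by Anagnostides, Farina, Panageas and Sandholm for the usual one-step prediction, was a margin of $\Omega(\epsilon^6)$ after $O(\epsilon^{-8})$ repetitions. We also prove that the exponent $3/2$ is \emph{optimal}: for any smaller exponent the dichotomy is $\PPAD$-hard, even for a centralized algorithm that may lose any polynomial factor in the size of the game. The margin of our dynamics loses the square root of the dimension. A simpler mechanism yields the dimension-free margin $\epsilon^2/12$ after $O(\epsilon^{-4})$ repetitions, and in normal-form games a centralized algorithm yields $\epsilon^{3/2}/256$.
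\end{abstract}

\section{Introduction}

No-regret learning leads independent players to a \emph{coarse correlated equilibrium (CCE)}~\cite{MV78} in every finite game. No efficient procedure is expected to do the same for \emph{Nash equilibria (NE)}, which are $\PPAD$-hard to approximate already with two players~\cite{DGP09,CDT09}.

Anagnostides, Farina, Panageas and Sandholm~\cite{AFPS22} discovered that in two-player games the failure to find a Nash equilibrium comes with a reward. Suppose that both players run \emph{optimistic mirror descent (OMD)} with a smooth regularizer and learning rate $\Theta(\epsilon^2)$. If none of the first $\Theta(\epsilon^{-8})$ iterates is an $\epsilon$-approximate NE, then the average play is an \emph{$\Omega(\epsilon^6)$-strong} CCE: each player loses a \emph{margin} of $\Omega(\epsilon^6)$ by deviating to any fixed strategy. They asked whether the dependence on the horizon and the learning rate can be improved, and suggested alternation as a possible route. Later, Anagnostides, Farina, Sandholm and Zhang~\cite{AFSZ25} obtained the same dichotomy with a centralized algorithm whose running time is polynomial in $\log(1/\epsilon)$. Its margin is again $\Omega(\epsilon^6)$, which to our knowledge is the best bound in the literature.

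How large a margin can be guaranteed to players who fail to reach an $\epsilon$-approximate NE? We determine the exponent: it is $3/2$, both for efficient uncoupled learning and for arbitrary polynomial-time algorithms, unless $\PPAD\subseteq\mathsf{FP}$.

\subsection{Our Contributions}

We work with bilinear payoffs over arbitrary convex and compact strategy sets in $\mathbb{R}^n$ and $\mathbb{R}^m$, and we let $\nu:=\max\{n,m\}+1$. We keep the update rule and the feedback model of OMD, and change its \emph{predictions} so that the players take turns as leader and follower.\footnote{In Theorem~\ref{thm:main} the asymptotic notation hides only a polynomial dependence on the range of the regularizer. Payoffs are normalized as in Section~\ref{sec:prel}.}

\begin{theorem}[Abridged; Full Version in Theorem~\ref{thm:full}]\label{thm:main}
Let $0<\epsilon\le1/\nu$. There is an uncoupled prediction mechanism and a learning rate for which OMD has the following property in every bimatrix game. At every horizon $T\ge T_0$, where $T_0=O(\sqrt{\nu}\,\epsilon^{-9/2})$,
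\begin{itemize}
\item either some iterate has been an $\epsilon$-approximate NE;
\item or the average correlated distribution of play is an $\frac{\epsilon^{3/2}}{240\sqrt\nu}$-strong CCE.
\end{itemize}
For every $\epsilon\in(0,1]$, a second mechanism gives the margin $\epsilon^2/12$ with $T_0=O(\epsilon^{-4})$.
\end{theorem}

Each player sees only its own utility vectors. The players share a clock and the parameters of the algorithm, but they exchange no messages and do not encode information in their strategies. The regularizer need not have a Lipschitz gradient. Our second theorem is a matching lower bound.

\begin{theorem}[Optimality of the Exponent]\label{thm:hard}
Fix any constants $\kappa>0$ and $C\ge0$. The following problem is $\PPAD$-hard. Given a normal-form bimatrix game with at most $n$ actions per player and payoffs in $[-\frac12,\frac12]$, and an integer $1/\epsilon$ in unary, output either an $\epsilon$-approximate NE or an $n^{-C}\epsilon^{3/2-\kappa}$-strong CCE.
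\end{theorem}

In particular, unless $\PPAD\subseteq\mathsf{FP}$, no dynamics that can be simulated in time $\poly(n,1/\epsilon)$ improve the exponent of Theorem~\ref{thm:main}. Table~\ref{tab} compares our bounds with earlier ones. We stress that the exponent $3/2$ uses the new predictions. For the one-step prediction studied in~\cite{AFPS22} we prove only the smaller improvement in the third row.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Margin & Repetitions or time & Reference\\
\midrule
OMD, one-step prediction & $\epsilon^6$ & $\epsilon^{-8}$ & \cite{AFPS22}\\
Centralized (concave games) & $\epsilon^6$ & $\poly(\nu,\log(1/\epsilon))$ & \cite{AFSZ25}\\
\midrule
OMD, one-step prediction & $\epsilon^5$ & $\epsilon^{-6}$ & Proposition~\ref{prop:vanilla}\\
OMD, short turns & $\epsilon^2$ & $\epsilon^{-4}$ & Theorem~\ref{thm:main}\\
OMD, long turns & $\epsilon^{3/2}/\sqrt\nu$ & $\sqrt\nu\,\epsilon^{-9/2}$ & Theorem~\ref{thm:main}\\
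Centralized (normal form) & $\epsilon^{3/2}$ & $\poly(\nu,\log(1/\epsilon))$ & Proposition~\ref{prop:lp}\\
Any & $\epsilon^{3/2-\kappa}/\poly(\nu)$ & $\PPAD$-hard & Theorem~\ref{thm:hard}\\
\bottomrule
\end{tabular}
\caption{The order of the margin guaranteed when no $\epsilon$-approximate NE is found. The dependence on the regularizer, on norms of the game and on bit lengths is suppressed.}\label{tab}
\end{table}

The analysis in~\cite{AFPS22} extracts negative regret from the squared movement of the iterates. Ours compares each player with a slowly moving reference strategy. The difficulty is that one player may have much to gain over its reference strategy while the other has nothing. Our main construction transfers gains from the first player to the second at a favorable rate. It does so by \emph{replaying} a sequence of best responses in a form that pays the second player exactly the sum of its best-response gaps (Lemma~\ref{lem:replay}).

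\subsection{Further Related Work}

\paragraph{Nash or Strong Equilibria}
A dichotomy for the \emph{sum} of the regrets appears in~\cite{APFS22}. A margin of $\Omega(\epsilon^2)$ for the sum of the deviation benefits follows from~\cite[Theorem~1.7]{AFSZ25}. Such bounds allow one player's regret to be positive, so they do not give a strong CCE. The duality between strong CCE and a weighted Minty condition, which we use in Section~\ref{sec:opt}, is the starting point of the two-player result in~\cite[Theorem~1.12]{AFSZ25}. That result covers concave games, whereas we use bilinearity.

\paragraph{Constant Regret in Games}
Optimism~\cite{CYL12,RS13} gives regret far below $\sqrt T$ in self-play~\cite{SALS15,DFG21}. Bounds independent of the horizon are now known in general games~\cite{LFO26,ALM26,SP26}, and optimistic Hedge has regret $O(n\log n)$ with two players~\cite{DEEK26}. These upper bounds are positive, and hence they certify no margin.

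\paragraph{Alternation and Anchoring}
Alternating updates are standard in game solving~\cite{TBJB15}, and give an $O(1/T)$ rate to CCE in two-player games~\cite{TZ26}. Exploring around a frozen reference point is familiar from the extra-gradient method~\cite{Kor76} and from clairvoyant learning~\cite{PSS22}. An approximate best response serves as the exploratory step in~\cite{FMPV22}. Our long turn also borrows from fictitious play~\cite{Bro51} and from Selten's trembles~\cite{Sel75}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notation and Conventions}
We write $[K]:=\{1,\dots,K\}$. Each strategy space carries a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Superscripts in parentheses index the repetitions of the game, which we also call rounds.

\subsection{Optimistic Regret Minimization}

A learner picks $x^{(t)}$ from a nonempty convex and compact set $\cX$, and then observes a utility vector $u^{(t)}$. Its \emph{regret} is $\reg^T:=\max_{x\in\cX}\sum_{t=1}^T\ip{x-x^{(t)}}{u^{(t)}}$.

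Let $\cR$ be continuously differentiable and $1$-strongly convex on $\cX$, with Bregman divergence $D_\cR$ and minimizer $\hx^{(0)}$. Given a learning rate $\eta>0$ and predictions $m^{(t)}$ computed from past feedback, OMD maintains a \emph{primary} and a \emph{secondary} sequence:
\begin{equation}\tag{OMD}\label{eq:omd}
\begin{split}
x^{(t)}&:=\argmax_{x\in\cX}\Big\{\ip{x}{m^{(t)}}-\tfrac1\eta D_\cR(x\,\|\,\hx^{(t-1)})\Big\},\\
\hx^{(t)}&:=\argmax_{x\in\cX}\Big\{\ip{x}{u^{(t)}}-\tfrac1\eta D_\cR(x\,\|\,\hx^{(t-1)})\Big\}.
\end{split}
\end{equation}
The one-step prediction is $m^{(t)}=u^{(t-1)}$. Any desired primary iterate $x\in\cX$ is produced by the prediction $m^{(t)}=(\nabla\cR(x)-\nabla\cR(\hx^{(t-1)}))/\eta$. We will therefore describe our mechanisms through the strategies that they play.

We set $\psi(x):=D_\cR(x\,\|\,\hx^{(0)})$, a nonnegative and $1$-strongly convex function. We let $\OR\ge1$ be an upper bound on $\psi$ that is valid for both players.

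\subsection{Bimatrix Games}

Players $\cX$ and $\cY$ choose $x\in\cX\subseteq\mathbb{R}^n$ and $y\in\cY\subseteq\mathbb{R}^m$. They receive $x^\top\A y$ and $x^\top\B y$, and observe $\A y$ and $\B^\top x$, respectively. As in~\cite{AFPS22}, we assume that $\|\A y\|_*\le1$ and $\|\B^\top x\|_*\le1$ for all strategies. We also assume that both sets have diameter at most $1$. (If the larger diameter is $D>1$, divide the norms and the payoffs by $D$.)

\emph{Normal-form} games, where $\cX$ and $\cY$ are simplices, satisfy these conditions under the norm $\frac12\|\cdot\|_1$ when the payoffs lie in $[-\frac12,\frac12]$. There the shifted entropy $\sum_i(x_i+\frac1n)\log(x_i+\frac1n)$ gives $\OR=O(\log\nu)$.

\begin{definition}[Approximate Nash Equilibrium]
Let $\gap_\cX(x,y):=\max_{x'\in\cX}(x'-x)^\top\A y$ and $\gap_\cY(x,y):=\max_{y'\in\cY}x^\top\B(y'-y)$. The pair $(x,y)$ is an \emph{$\epsilon$-approximate NE} if both gaps are at most $\epsilon$.
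\end{definition}

\begin{definition}[Strong CCE~\cite{AFPS22}]
A distribution $\mu$ on $\cX\times\cY$ is a \emph{$\delta$-strong CCE}, for $\delta\ge0$, if $\mathbb{E}_{(x,y)\sim\mu}[(x-x')^\top\A y]\ge\delta$ and $\mathbb{E}_{(x,y)\sim\mu}[x^\top\B(y-y')]\ge\delta$ for all $x'\in\cX$ and $y'\in\cY$.
\end{definition}

The \emph{average correlated distribution of play} is uniform over the pairs $(x^{(t)},y^{(t)})$, $t\in[T]$. In normal form it is identified with $\frac1T\sum_tx^{(t)}\otimes y^{(t)}$. By definition, it is a $\delta$-strong CCE exactly when $\max\{\reg_\cX^T,\reg_\cY^T\}\le-\delta T$.

\section{Main Result}\label{sec:main}

This section describes the two mechanisms and the steps that lead to Theorem~\ref{thm:main}. Complete proofs are in Appendix~\ref{app}.

Time is divided into \emph{blocks} of $L$ rounds. At the start of a block the players record their secondary iterates as \emph{anchors} $\xo$ and $\yo$, which stay fixed throughout the block. The \emph{advantages} of the two players in a round with strategies $(x,y)$ are
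\[
\alpha(x,y):=(x-\xo)^\top\A y\qquad\text{and}\qquad\beta(x,y):=x^\top\B(y-\yo).
\]
Since the anchors have small regret, a steady advantage makes the regret negative.

\begin{lemma}\label{lem:anchor}
Let $a\in[0,1]$. If a player's total advantage is at least $aL$ in every block completed by time $T$, then its regret satisfies $\reg^T\le\OR/\eta+\eta LT+2L-aT$.
\end{lemma}

A block consists of two \emph{turns}. In the first, $\cX$ is the \emph{leader} and $\cY$ is the \emph{follower}. In the second the roles are exchanged, so we describe only the first. The aim of a turn is to give the follower a positive advantage while keeping the leader's nonnegative.

Every turn opens with the round $(\xo,\yo)$, from which the leader learns $g:=\gap_\cX(\xo,\yo)$. The leader is \emph{active} if $g>\epsilon$, and then $x^+$ denotes a best response to $\yo$. Otherwise it is \emph{passive}, and $x^+:=\xo$. The follower never needs to know which case holds.

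\paragraph{The Short Turn}
The three rounds of this turn are
\[
(\xo,\yo),\qquad(x^+,\yo),\qquad\big(x^+,\ \yo+\epsilon(b-\yo)\big),
\]
where $b$ is the follower's best response to the utility vector seen in the second round.

\begin{lemma}\label{lem:short}
Let $\epsilon\in(0,1]$. For any anchors, both players have nonnegative total advantage in a short turn. If no round of the turn is an $\epsilon$-approximate NE, the follower's is at least $\epsilon^2$.
\end{lemma}

\paragraph{The Long Turn}
A full step toward $b$ earns the follower $\epsilon$, but it may cost the leader a constant. This exchange rate is what limits the short turn. To improve it, let the follower travel a total distance $r\approx\sqrt{\epsilon/\nu}$ in small steps while the leader keeps responding. The leader's best attainable advantage starts at $g$ and never falls below $0$. Thus, on average, the directions taken by the follower cost the leader only $O(g/r)$ per unit step.

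This creates a new problem. The follower's gap may now be caused by its \emph{earlier} steps, which have become unprofitable, and then its next direction need not offer any advantage. The leader will correct for this by subtracting its later strategies from its earlier ones. To make the subtraction feasible, it trembles toward a central point.

\begin{definition}
A point $c$ of a convex set $\cC$ is a \emph{center} if for every $x\in\cC$ there is $x^-\in\cC$ with $\nu c=x+(\nu-1)x^-$.
\end{definition}

A classical theorem of Minkowski and Radon (see~\cite{BF34}) states that if $\cC$ is convex and compact, with dimension $d\ge1$ and centroid $c$, then $c-(x-c)/d\in\cC$ for all $x\in\cC$. Hence the centroid is a center whenever $d\le\nu-1$. For polytopes, see also Remark~\ref{rem:efg}.

For $\epsilon\le1/\nu$, we fix the parameters
\begin{equation}\label{eq:par}
M:=\Big\lceil4\sqrt{\nu/\epsilon}\Big\rceil,\qquad K:=\Big\lceil\frac{2\OR}{\nu\epsilon}\Big\rceil,\qquad r:=\frac1M,\qquad s:=\frac rK,\qquad\tau:=\frac{\epsilon}{4\OR}.
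\end{equation}
A long turn lasts $9KM$ rounds and has four phases.
\begin{enumerate}
\item \emph{Opening} (one round). The players play $(\xo,\yo)$. The follower sets $y_1:=\yo$, and the leader computes a center $c$ of
\begin{equation}\label{eq:cap}
\cC:=\{x\in\cX:\gap_\cX(x,\yo)\le2r\}.
\end{equation}
\item \emph{Probe} ($2K$ rounds). For $k=1,\dots,K$, an active leader sets
\[
z_k:=\argmax_{x\in\cC}\{\ip{x}{\A y_k}-\tau\psi(x)\},\qquad x_k:=(1-\nu r)z_k+\nu r\,c,
\]
and a passive leader sets $x_k:=\xo$. The players play $(x_k,y_k)$. The follower computes a best response $b_k$ to $x_k$ and sets $y_{k+1}:=y_k+s(b_k-\yo)$. They then play $(x_k,y_{k+1})$, which reveals $\A y_{k+1}$ to the leader.
\item \emph{Replay} ($3K$ rounds). For $\ell=1,\dots,K$, let $w_\ell:=1-(K-\ell)s$. The players play the following pair three times:
\[
\tx_\ell:=\frac1{w_\ell}\Big(x_\ell-s\sum_{k=\ell+1}^Kx_k\Big),\qquad\ty_\ell:=\yo+w_\ell(b_\ell-\yo).
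\]
\item \emph{Recovery} (the remaining $9KM-5K-1$ rounds). The players play $(x^+,\yo)$.
\end{enumerate}

The tremble is large enough to make the replay feasible, yet small enough to keep the leader nearly optimal. It has probability $\nu r$ and uses strategies that lose $O(r)$, so it costs $O(\nu r^2)$. This is why $r$ can be of order $\sqrt\epsilon$.

\begin{lemma}\label{lem:feas}
All strategies in a long turn are feasible. If the leader is active, then $\tx_k\in\cC$ and $\gap_\cX(x_k,y_k)\le\epsilon/2$ for all $k\in[K]$.
\end{lemma}

The key property of the replay is the following identity. It says that the replay has the effect of moving the follower from $\yo$ in the directions $b_k-y_k$, although those directions may point outside $\cY$.

\begin{lemma}[Replay Identity]\label{lem:replay}
For every $\mathbf{Q}\in\mathbb{R}^{n\times m}$ and $v\in\mathbb{R}^n$,
\[
\sum_{\ell=1}^K(\tx_\ell-v)^\top\mathbf{Q}(\ty_\ell-\yo)=\sum_{k=1}^K(x_k-v)^\top\mathbf{Q}(b_k-y_k).
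\]
\end{lemma}

\begin{proposition}\label{prop:long}
Let $\epsilon\le1/\nu$. For any anchors, both players have nonnegative total advantage in a long turn. If no round of the turn is an $\epsilon$-approximate NE, the follower's is at least $\frac34K\epsilon$.
\end{proposition}

\begin{proof}[Sketch of the Proof]
By Lemma~\ref{lem:replay} with $\mathbf{Q}=\B$, each of the three copies of the replay pays the follower $\sum_k\gap_\cY(x_k,y_k)$. Two copies cover its losses in the probe. The third is worth $\Omega(K\epsilon)$, because the leader is nearly best responding and no equilibrium was reached. The same lemma with $\mathbf{Q}=\A$, together with a potential argument, bounds the leader's loss by $O(Kg/r)$. The recovery phase repays that loss.
\end{proof}

Each player follows once per block, so each has an advantage of $\Omega(\epsilon/M)=\Omega(\epsilon^{3/2}/\sqrt\nu)$ per round. Theorem~\ref{thm:main} then follows from Lemma~\ref{lem:anchor}. Moreover, a turn never hurts either player, so turns for different values of $\epsilon$ can be combined. This gives an algorithm that does not know $\epsilon$, at a polylogarithmic cost in the margin (Corollary~\ref{cor:free}).

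\begin{remark}[Normal-Form and Extensive-Form Games]\label{rem:efg}
Simplices and sequence-form polytopes are described by equalities and at most $\nu-1$ inequalities. Then $\cC$ is described by equalities and at most $\nu$ affine inequalities $\sigma_i\ge0$. Pick a maximizer of each $\sigma_i$ over $\cC$, and let $c$ be their average. For every $x\in\cC$ we have $\nu\sigma_i(c)\ge\sigma_i(x)$, so $(\nu c-x)/(\nu-1)\in\cC$. Thus a center can be found by linear programming.
\end{remark}

\begin{remark}[Adversarial Utilities]
Suppose that a player who ends a block with negative total advantage plays its current anchor in all later rounds. By Lemma~\ref{lem:short} and Proposition~\ref{prop:long}, this never happens in self-play. Against arbitrary utilities of dual norm at most $1$, the total advantage is then at least $-L$, and the proof of Lemma~\ref{lem:anchor} gives $\reg^T\le\OR/\eta+\eta LT+L$. This is $O(\sqrt T)$ for $\eta=\sqrt{\OR/(LT)}$, a choice that Theorem~\ref{thm:full} permits for all large $T$.
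\end{remark}

\section{Optimality of the Exponent}\label{sec:opt}

We now turn to centralized computation in normal-form games. By linear programming duality, a game with no $\delta$-strong CCE has strategies $\xo,\yo$ and a weight $\lambda\in[0,1]$ such that, possibly after exchanging the players,
\begin{equation}\label{eq:minty}
\lambda\,\alpha(x,y)+\beta(x,y)\le2\delta\qquad\text{for all }(x,y)\in\cX\times\cY.
\end{equation}
The question is how accurate an NE can be computed from this certificate. An algorithm that knows both matrices can choose the leader's tremble optimally, which removes the factor $\sqrt\nu$.

\begin{proposition}\label{prop:lp}
Given a normal-form bimatrix game with rational payoffs in $[-\frac12,\frac12]$ and a rational $\epsilon\in(0,1]$ in binary, one can compute in polynomial time either an $\epsilon$-approximate NE or an $(\epsilon^{3/2}/256)$-strong CCE.
\end{proposition}

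For Theorem~\ref{thm:hard} we build games in which this analysis is tight. Up to polynomial factors in their size, they satisfy~\eqref{eq:minty} with $\lambda=\theta^2$ and $\delta=\theta^3$, and their $\theta^2$-approximate equilibria are hard to find.

The column player has actions that earn it $\theta^2$, except against certain \emph{blocking} rows, where they lose $\theta$. In an approximate equilibrium each such column must have a blocking row that is nearly optimal. This forces the column player to place mass of order $\theta$ on these columns. Misplacing that mass costs order $\theta^2$, so its placement has to solve a fixed-point problem. The construction is given in Appendix~\ref{app:hard}.

\section{Discussion and Open Problems}

We have shown that $3/2$ is the optimal exponent in the dichotomy between Nash equilibria and strong CCE, and that uncoupled no-regret dynamics attain it. Several questions remain.
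\begin{itemize}
\item Can comparably simple dynamics avoid the factor $\sqrt\nu$? By Proposition~\ref{prop:lp}, there is no computational obstacle in normal form.
\item How many repetitions are necessary? Our lower bound concerns only the margin.
\item What is the optimal margin for OMD with the one-step prediction?
\item Does the exponent $3/2$ extend to concave games? Lemma~\ref{lem:replay} relies on bilinearity.
\end{itemize}

\appendix
\section{Omitted Proofs}\label{app}

We repeatedly use three consequences of the normalization. For all strategies,
\[
|(x-x')^\top\A y|\le1,\qquad\|\A(y-y')\|_*\le2,\qquad|(x-x')^\top\A(y-y')|\le2.
\]

\subsection{The Dynamics}

\begin{proof}[Proof of Lemma~\ref{lem:anchor}]
We begin with the standard analysis of mirror descent. First-order optimality of $\hx^{(t)}$ gives, for all $x\in\cX$,
\[
\eta\ip{x-\hx^{(t)}}{u^{(t)}}\le D_\cR(x\,\|\,\hx^{(t-1)})-D_\cR(x\,\|\,\hx^{(t)})-\tfrac12\|\hx^{(t)}-\hx^{(t-1)}\|^2.
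\]
Taking $x=\hx^{(t-1)}$ shows that $\|\hx^{(t)}-\hx^{(t-1)}\|\le\eta$. For general $x$, we add the inequality $\eta\ip{\hx^{(t)}-\hx^{(t-1)}}{u^{(t)}}\le\frac12\eta^2+\frac12\|\hx^{(t)}-\hx^{(t-1)}\|^2$ and sum over $t$, obtaining
\[
\sum_{t=1}^T\ip{x-\hx^{(t-1)}}{u^{(t)}}\le\frac{\OR}\eta+\frac{\eta T}2.
\]
The anchor in round $t$ is within $\eta(L-1)$ of $\hx^{(t-1)}$. So the sequence of anchors has regret at most $\OR/\eta+\eta LT$. The player's regret is that of its anchors minus its total advantage. The completed blocks contribute at least $a(T-L)$ to the advantage, and the remaining rounds at least $-L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
A passive leader has advantage $0$. An active leader has advantage
\[
2g+\epsilon(x^+-\xo)^\top\A(b-\yo)\ge2g-2\epsilon\ge0.
\]
The follower's advantage is $\epsilon\gap_\cY(x^+,\yo)\ge0$. In both cases $\gap_\cX(x^+,\yo)\le\epsilon$. So if $(x^+,\yo)$ is not an $\epsilon$-approximate NE, then $\gap_\cY(x^+,\yo)>\epsilon$.
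\end{proof}

The next fact is used both for the long turn and for the centralized algorithm.

\begin{lemma}\label{lem:cap}
Let $r>0$, let $\cC$ be as in~\eqref{eq:cap}, and let $y\in\cY$ satisfy $\|\A(y-\yo)\|_*\le2r$. Then $\cC$ contains every best response to $y$, and $\gap_\cX(x,y)\le4r$ for all $x\in\cC$.
\end{lemma}
\begin{proof}
Since $\cX$ has diameter at most $1$, we have $|\gap_\cX(x,y)-\gap_\cX(x,\yo)|\le2r$ for every $x\in\cX$. Both claims follow.
\end{proof}

From~\eqref{eq:par} and $\epsilon\le1/\nu$ we record that
\begin{equation}\label{eq:facts}
4\le M\le5\sqrt{\nu/\epsilon},\qquad\nu r\le\frac14,\qquad\nu r^2\le\frac\epsilon{16},\qquad\frac{2Ks^2}\tau=\frac{8\OR r^2}{K\epsilon}\le\frac{\OR}{2\nu K}\le\frac\epsilon4.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:feas}]
For $k\in[K+1]$,
\begin{equation}\label{eq:yk}
y_k=\yo+s\sum_{\ell<k}(b_\ell-\yo).
\end{equation}
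Since $Ks=r\le1$, this is a convex combination of points of $\cY$, and $\|\A(y_k-\yo)\|_*\le2r$. Also $w_\ell\in[\frac34,1]$, so $\ty_\ell\in\cY$. A passive leader has $x_k=\tx_k=\xo$ for all $k$.

Suppose that the leader is active. Then $x_k\in\cC$, so $\nu c=x_k+(\nu-1)x_k^-$ for some $x_k^-\in\cC$. Writing $\nu rc=\ell s\nu c+\sum_{k>\ell}s\nu c$, we get
\[
w_\ell\tx_\ell=(1-\nu r)z_\ell+\ell s\nu\,c+s(\nu-1)\sum_{k>\ell}x_k^-.
\]
The coefficients on the right are nonnegative and sum to $w_\ell$. Hence $\tx_\ell\in\cC$.

By Lemma~\ref{lem:cap}, $\cC$ contains a best response to $y_k$. The definition of $z_k$ therefore gives $\gap_\cX(z_k,y_k)\le\tau\OR=\epsilon/4$. The same lemma gives $\gap_\cX(c,y_k)\le4r$. Thus $\gap_\cX(x_k,y_k)\le\epsilon/4+4\nu r^2\le\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replay}]
We have $\ty_\ell-\yo=w_\ell(b_\ell-\yo)$ and $w_\ell(\tx_\ell-v)=(x_\ell-v)-s\sum_{k>\ell}(x_k-v)$. After exchanging the order of summation, the left-hand side of the identity becomes
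\[
\sum_{k=1}^K(x_k-v)^\top\mathbf{Q}\Big(b_k-\yo-s\sum_{\ell<k}(b_\ell-\yo)\Big).
\]
By~\eqref{eq:yk}, the vector in parentheses is $b_k-y_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
\emph{The follower.} Let $h_k:=\gap_\cY(x_k,y_k)=x_k^\top\B(b_k-y_k)\ge0$. The opening and the recovery contribute zero. Since $b_k$ is a best response, $\beta(x_k,b_k)\ge0$. Therefore the two probe rounds of step $k$ satisfy
\[
\beta(x_k,y_k)=\beta(x_k,b_k)-h_k\ge-h_k,\qquad\beta(x_k,y_{k+1})=\beta(x_k,y_k)+s\beta(x_k,b_k)\ge-h_k.
\]
By Lemma~\ref{lem:replay} with $\mathbf{Q}=\B$ and $v=0$, the replay contributes $3\sum_kh_k$. The total is thus at least $\sum_kh_k\ge0$.

Now suppose that no round is an $\epsilon$-approximate NE. If the leader is active, Lemma~\ref{lem:feas} forces $h_k>\epsilon$ for every $k$. If it is passive, then $h_1=\gap_\cY(\xo,\yo)>\epsilon$. In that case every $b_\ell$ is a best response to $\xo$, so~\eqref{eq:yk} gives $h_k=(1-(k-1)s)h_1\ge\frac34\epsilon$. Either way, $\sum_kh_k\ge\frac34K\epsilon$.

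\medskip\noindent\emph{The leader.} A passive leader always plays $\xo$ and has advantage zero. Assume that $g>\epsilon$. Put $u_k:=\A y_k$ and $\Delta_k:=u_{k+1}-u_k=s\A(b_k-\yo)$, so that $\|\Delta_k\|_*\le2s$. Consider the potential
\[
\Phi(u):=\max_{x\in\cC}\{\ip{x-\xo}{u}-\tau\psi(x)\}.
\]
By strong convexity, $\ip{x-\xo}{u_k}-\tau\psi(x)\le\Phi(u_k)-\frac\tau2\|x-z_k\|^2$ for all $x\in\cC$. Also $\ip{x-\xo}{\Delta_k}\le\ip{z_k-\xo}{\Delta_k}+2s\|x-z_k\|$. Adding these inequalities and maximizing over $x$ yields
\[
\Phi(u_{k+1})\le\Phi(u_k)+\ip{z_k-\xo}{\Delta_k}+\frac{2s^2}\tau.
\]
We have $\Phi(u_1)\le g$. Since $\cC$ contains a best response to $y_{K+1}$, we also have $\Phi(u_{K+1})\ge-\tau\OR=-\epsilon/4$. Summing over $k$ and using~\eqref{eq:facts} gives $\sum_k\ip{z_k-\xo}{\Delta_k}\ge-g-\epsilon/2$. Furthermore, $\sum_k\ip{c-\xo}{\Delta_k}\ge-2r$. Consequently,
\begin{equation}\label{eq:pot}
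\sum_{k=1}^K\ip{x_k-\xo}{\Delta_k}\ge-g-\frac\epsilon2-2\nu r^2\ge-g-\frac{5\epsilon}8.
\end{equation}
Next, apply Lemma~\ref{lem:replay} with $\mathbf{Q}=\A$ and $v=\xo$, and write $\A(b_k-y_k)=\Delta_k/s-\A(y_k-\yo)$:
\[
\sum_{\ell=1}^K\alpha(\tx_\ell,\ty_\ell)=\sum_{\ell=1}^K\alpha(\tx_\ell,\yo)+\frac1s\sum_{k=1}^K\ip{x_k-\xo}{\Delta_k}-\sum_{k=1}^K(x_k-\xo)^\top\A(y_k-\yo).
\]
Each term of the first sum on the right is at least $-2r$, because $\tx_\ell\in\cC$. Each term of the last sum is at most $2r$. Using~\eqref{eq:pot}, $1/s=KM$ and $4rK=4r^2KM\le KM\epsilon/4$, we conclude that
\[
\sum_{\ell=1}^K\alpha(\tx_\ell,\ty_\ell)\ge-KM\Big(g+\frac{7\epsilon}8\Big)\ge-2KMg.
\]
So the replay contributes at least $-6KMg$.

In the probe, Lemma~\ref{lem:feas} gives $\alpha(x_k,y_k)\ge-\epsilon/2$, and hence $\alpha(x_k,y_{k+1})\ge-\epsilon/2-2s$. The probe thus contributes at least $-K\epsilon-2r$. This is at least $-KMg$, because $K\epsilon\le KM\epsilon/4$ and $2r=2r^2M\le M\epsilon/8$. Finally, there are $9KM-5K-1\ge7KM$ recovery rounds, and each contributes $g$. The total is nonnegative.
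\end{proof}

\begin{theorem}[Full Version of Theorem~\ref{thm:main}]\label{thm:full}
Let both players in a bimatrix game run~\eqref{eq:omd} with one of the following mechanisms:
\begin{itemize}
\item short turns, where $\epsilon\in(0,1]$, $L:=6$ and $a:=\epsilon^2/6$;
\item long turns, where $\epsilon\in(0,1/\nu]$, $L:=18KM$ and $a:=\epsilon/(24M)\ge\epsilon^{3/2}/(120\sqrt\nu)$.
\end{itemize}
Suppose that $\eta\le a/(4L)$ and $T\ge8\OR/(a\eta)$. If no iterate $(x^{(t)},y^{(t)})$ with $t\in[T]$ is an $\epsilon$-approximate NE, then
\[
\max\{\reg_\cX^T,\reg_\cY^T\}\le-\frac a2\,T,
\]
so the average correlated distribution of play is an $(a/2)$-strong CCE. For $\eta=a/(4L)$, the required horizon is $O(\OR\,\epsilon^{-4})$ with short turns and $O(\OR^2\sqrt\nu\,\epsilon^{-9/2})$ with long turns, where the implied constants are absolute.
\end{theorem}

\begin{proof}
Each player leads once and follows once in a block. By Lemma~\ref{lem:short} or Proposition~\ref{prop:long}, its advantage in a completed block is at least $\epsilon^2$ or $\frac34K\epsilon$, respectively. In both cases this equals $aL$. The hypotheses give $\OR/\eta\le aT/8$ and $\eta LT\le aT/4$. They also give $T\ge32\OR L/a^2$, and hence $2L\le aT/8$. Lemma~\ref{lem:anchor} now yields the regret bound. For $\eta=a/(4L)$ the required horizon is $32\OR L/a^2$, and the last claim follows from $K\le3\OR/(\nu\epsilon)$ and $M\le5\sqrt{\nu/\epsilon}$.
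\end{proof}

\begin{corollary}[Unknown Accuracy]\label{cor:free}
For every horizon $T$, there are a learning rate and a prediction mechanism, tuned only to $T$, $\nu$ and $\OR$, with the following property. Simultaneously for all $\epsilon\le1/\nu$ with $T\ge\poly(\OR,1/\epsilon)$, either some iterate is an $\epsilon$-approximate NE, or the average correlated distribution of play is an $\Omega\big(\epsilon^{3/2}/(\sqrt\nu\log^2(1/\epsilon))\big)$-strong CCE.
\end{corollary}

\begin{proof}
Let $\eta:=T^{-2/3}$, and use blocks of length $H:=\lceil T^{1/3}\rceil$. For each integer $j$ with $2^{-j}\le1/\nu$, let $L_j$ and $a_j$ be the long-turn parameters of Theorem~\ref{thm:full} for accuracy $2^{-j}$. Every block contains $\lfloor H/(2j^2L_j)\rfloor$ pairs of long turns with this accuracy, for each such $j$. They fit because $\sum_j1/(2j^2)<1$. The anchors are played in the remaining rounds.

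Given $\epsilon$, let $j:=\lceil\log_2(1/\epsilon)\rceil$. Suppose that $H\ge4j^2L_j$ and that no iterate is an $\epsilon$-approximate NE. By Proposition~\ref{prop:long}, the turns with index $j$ give each player an advantage of at least $a_jH/(4j^2)$ per block, and all other turns give a nonnegative advantage. By Lemma~\ref{lem:anchor}, both regrets are at most $(\OR+6)T^{2/3}-a_jT/(4j^2)$. This is at most $-a_jT/(8j^2)$ once $T^{1/3}\ge8j^2(\OR+6)/a_j$. Both requirements on $T$ are polynomial in $\OR$ and $1/\epsilon$, since $\nu\le1/\epsilon$.
\end{proof}

\subsection{The Centralized Algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
Choose a power of two $r$ with $\epsilon/16\le r^2\le\epsilon/4$, and let $\delta:=r^3/4\ge\epsilon^{3/2}/256$. Maximize the margin over all distributions on action profiles; this is a linear program. If the optimum is at least $\delta$, output the maximizer.

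Otherwise, the dual solution is a distribution over the deviations of the two players under which every action profile has expected margin at most $\delta$. Say that player $\cY$ has weight at least $\frac12$. Dividing by that weight gives~\eqref{eq:minty}. If $\lambda=0$, then $\yo$ and a best response to it form a $2\delta$-approximate NE, and $2\delta\le\epsilon$. So assume that $\lambda>0$.

Let $\cC$ be as in~\eqref{eq:cap}. On the polytope $P:=\{(\gamma,y):0\le\gamma\le r,\ y\in\yo+\gamma(\cY-\yo)\}$, define
\[
F(\gamma,y):=\lambda\max_{x\in\cX}\alpha(x,y)+r\max\Big\{0,\ \max_{x\in\cC}\big(-\beta(x,y)\big)\Big\}+r^2\gamma.
\]
This is the maximum of the affine functions $G(\gamma,y)=\lambda\alpha(x_1,y)-w\beta(x_2,y)+r^2\gamma$ over $x_1\in\cX$, $x_2\in\cC$ and $w\in[0,r]$. The expression is also affine in $(x_1,wx_2)$, which ranges over a polytope. Linear programming therefore gives a saddle point. That is, we obtain a minimizer $(\gamma,y)$ of $F$ and one such function $G$, which is minimized over $P$ at $(\gamma,y)$ and equals $F$ there. In particular, $x_1$ is a best response to $y$. We output $(x,y)$, where $x:=(x_1+wx_2)/(1+w)$.

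By Lemma~\ref{lem:cap}, $x\in\cC$ and $\gap_\cX(x,y)\le4rw\le\epsilon$. It remains to bound the other gap. The three terms of $F$ are nonnegative, and $F(\gamma,y)\le F(0,\yo)\le2\delta$ by~\eqref{eq:minty}. Hence $\gamma\le r/2$ and $-\beta(x,y)\le r^2/2$.

Fix any $b\in\cY$. Since $\gamma<r$, the direction $(1,b-\yo)$ is feasible at $(\gamma,y)$. The derivative of $G$ along it is therefore nonnegative:
\[
\lambda\alpha(x_1,b)-\lambda\alpha(x_1,\yo)-w\beta(x_2,b)+r^2\ge0.
\]
Here $\lambda\alpha(x_1,\yo)=G(0,\yo)\ge G(\gamma,y)\ge0$, and $\lambda\alpha(x_1,b)\le2\delta-\beta(x_1,b)$ by~\eqref{eq:minty}. Thus $(1+w)\beta(x,b)\le2\delta+r^2\le\frac32r^2$. We conclude that $\gap_\cY(x,y)=\max_b\beta(x,b)-\beta(x,y)\le2r^2\le\epsilon$.
\end{proof}

\subsection{The Lower Bound}\label{app:hard}

We reduce from the following problem.

\begin{theorem}[{\cite[Theorem~1]{Rub15}; see also \cite[Theorem~4.4]{DFHM22}}]
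There is a constant $\epsilon_0>0$ such that finding an $\epsilon_0$-approximate NE of a polymatrix game, with two actions per player and total payoffs in $[0,1]$, is $\PPAD$-hard.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take such a game with $d$ players and actions $\{0,1\}$. Let $p\in[0,1]^d$ list the probabilities of action $1$. Let $f_k(p)$ be player $k$'s payoff from action $1$ minus its payoff from action $0$. The function $f_k$ is affine, and we extend it to $\mathbb{R}^d$. It takes values in $[-1,1]$ on the cube, so its linear coefficients have $\ell_1$-norm at most $2$. Player $k$'s gain from deviating is $\max\{(1-p_k)f_k(p),-p_kf_k(p)\}$.

Fix a constant $\zeta\le\min\{\epsilon_0,1\}/4$ with $1/\zeta$ a positive integer. Let
\[
\xi:=\frac{\zeta}{20d^2},\qquad\theta:=(2d)^{-N},\qquad\epsilon':=\xi\theta^2,
\]
where the integer constant $N$ is large enough that $\theta\le\xi/(20d)$. We enlarge $N$ at the end.

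\paragraph{The game.}
For each $k\in[d]$ there are two \emph{value columns} $(k,0)$ and $(k,1)$, and one \emph{balancing column} $(k,\mathrm{b})$. There is also a \emph{group} of six rows $(k,\rho,\iota)$, with $\rho\in\{-1,0,1\}$ and $\iota\in\{0,1\}$. One further row is called $\star$, so $n=6d+1$.

For a vector $z$ indexed by the columns, write
\[
q_k:=z(k,1),\qquad S_k:=z(k,0)+z(k,1),\qquad e_k:=z(k,\mathrm{b}).
\]
Define affine functions of $z$ by $U_\star:=0$ and
\[
U_{(k,\rho,\iota)}(z):=8d+1-4\sum_{\ell=1}^dS_\ell-\Big(e_k-\frac1d\sum_{\ell=1}^de_\ell\Big)+\rho f_k(q)-\zeta|\rho|+\iota(S_k-1).
\]
Let $\A(i,j)$ be $\theta U_i(0)$ plus the coefficient of $z(j)$ in $U_i$. Then $(\A y)_i=\theta U_i(y/\theta)$ for every mixed strategy $y$.

We say that the value column $(k,0)$ is \emph{blocked} by $\star$ and by the rows of group $k$ with $\iota=1$ or $\rho=1$. The column $(k,1)$ is blocked by $\star$ and by the rows of group $k$ with $\iota=1$ or $\rho=-1$. For a value column $j$, set
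\[
\B(i,j):=\begin{cases}-\theta&\text{if $i$ blocks $j$,}\\ \theta^2&\text{otherwise.}\end{cases}
\]
On the balancing columns, set $\B(\star,(\ell,\mathrm{b})):=0$ and $\B((k,\rho,\iota),(\ell,\mathrm{b})):=\theta^2(\mathbf{1}\{k=\ell\}-1/d)$. These columns are a rescaled form of the matching-pennies gadget in~\cite{DGP09,CDT09}.

\paragraph{Every strong CCE has a small margin.}
We have $0\le U_i(0)\le8d+2\le10d$. For $i\ne\star$, the coefficient of a value column in $U_i$ lies in $[-6,-1]$. The coefficient of a balancing column $j$ in any $U_i$ is $-\B(i,j)/\theta^2$. Finally, row $\star$ of $\A$ is zero and row $\star$ of $\B$ is nonpositive. It follows that all payoffs lie in $[-7,7]$, and that
\begin{equation}\label{eq:cert}
\theta^2\A(i,j)+\B(i,j)\le10d\theta^3\qquad\text{for all }i,j.
\end{equation}
Each player has a strategy that pays exactly $0$ against everything: the row $\star$, and the uniform distribution over the balancing columns. In a $\delta$-strong CCE, both expected payoffs are thus at least $\delta$. By~\eqref{eq:cert}, $\delta\le10d\theta^3$.

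\paragraph{Basic properties of approximate equilibria.}
Let $(x,y)$ be an $\epsilon'$-approximate NE, and put $z:=y/\theta$ and $v:=\B^\top x$. Both payoffs are at least $-\epsilon'$. By~\eqref{eq:cert}, $x^\top\B y\le10d\theta^3+\theta^2\epsilon'\le\epsilon'$. Hence, for every column $j$,
\begin{equation}\label{eq:v}
v(j)\le2\epsilon'\qquad\text{and}\qquad y(j)v(j)=x^\top\B y-\sum_{j'\ne j}y(j')v(j')\ge-3\epsilon'.
\end{equation}
Define the \emph{deficit} of row $i$ as $D_i:=\max_{i'}U_{i'}(z)-U_i(z)\ge0$. The row player's equilibrium condition reads
\begin{equation}\label{eq:def}
\sum_ix(i)D_i\le\epsilon'/\theta=\xi\theta.
\end{equation}
Let $X_k$ be the mass that $x$ puts on group $k$. The $d$ numbers $X_k-(1-x(\star))/d$ sum to zero. Each is at most $2\xi$, by~\eqref{eq:v} for the balancing columns. So each is at least $-2d\xi$, and
\begin{equation}\label{eq:mass}
x(\star)+X_k\ge1/d-2d\xi.
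\end{equation}
For a value column $j=(k,\sigma)$, let $\pi_j$ be the mass of the rows that block it, so that $v(j)=\theta^2(1-\pi_j)-\theta\pi_j$. We claim the following.
\begin{itemize}
\item[(a)] Some row that blocks $j$ has deficit at most $4\xi$.
\item[(b)] If every row of group $k$ that does not block $j$ has deficit above $\zeta$, then $z(j)\le\zeta/2$.
\end{itemize}
For (a), the bound $v(j)\le2\xi\theta^2\le\theta^2/2$ forces $\pi_j\ge\theta/4$. Now apply~\eqref{eq:def}.

For (b), the rows in question have total mass at most $\xi\theta/\zeta\le\theta$, by~\eqref{eq:def}. Then~\eqref{eq:mass} gives $\pi_j-\theta\ge1/d-2d\xi-2\theta\ge1/(2d)$. Hence $v(j)\le-\theta(\pi_j-\theta)\le-\theta/(2d)$. The second inequality in~\eqref{eq:v} yields $z(j)\le6d\xi\le\zeta/2$.

\paragraph{Decoding.}
First, $S_k\le1+\zeta$ for all $k$. Otherwise every row $(k,\rho,0)$ has deficit above $\zeta$, by comparison with $(k,\rho,1)$. Then (b) applies to both value columns of $k$ and gives $S_k\le\zeta$, a contradiction.

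Second, $D_\star\ge1$. Indeed, $\sum_\ell S_\ell\le2d$, so $U_{(k,0,0)}(z)\ge1$ for an index $k$ that minimizes $e_k$.

Third, $S_k\ge1-4\xi$ for all $k$. Otherwise the rows $(k,\rho,1)$ have deficit above $4\xi$, as does $\star$. Applying (a) to both value columns of $k$ then shows that $(k,1,0)$ and $(k,-1,0)$ both have deficit at most $4\xi$. But the average of their $U$-values is $U_{(k,0,0)}(z)-\zeta$. So their average deficit is at least $\zeta>4\xi$, a contradiction.

Now put $p_k:=\min\{q_k,1\}$. Then $\|p-q\|_\infty\le\zeta$, and so $|f_k(p)-f_k(q)|\le2\zeta$. There are three cases.
\begin{itemize}
\item If $f_k(p)>4\zeta$, then $f_k(q)>2\zeta$. The rows $(k,0,0)$ and $(k,-1,0)$ have deficit above $\zeta$, by comparison with $(k,1,0)$. By (b), $z(k,0)\le\zeta/2$. Hence $p_k\ge1-4\xi-\zeta/2\ge1-\zeta$, and player $k$ gains at most $\zeta$ by deviating.
\item If $f_k(p)<-4\zeta$, the symmetric argument gives $p_k\le z(k,1)\le\zeta/2$. Again player $k$ gains at most $\zeta$.
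\item If $|f_k(p)|\le4\zeta$, player $k$ gains at most $4\zeta$.
\end{itemize}
Thus $p$ is an $\epsilon_0$-approximate NE of the polymatrix game.

\paragraph{Conclusion.}
Divide both matrices by $14$, so that the payoffs lie in $[-\frac12,\frac12]$, and let $\epsilon:=\epsilon'/14$. Every strong CCE of the resulting game has margin at most
\[
d\theta^3=d\,(14/\xi)^{3/2}\epsilon^{3/2}=O(d^4)\,\epsilon^{3/2}.
\]
Since $\epsilon^{-\kappa}\ge(2d)^{2N\kappa}$, a large enough constant $N$ makes this smaller than $n^{-C}\epsilon^{3/2-\kappa}$. A valid output must therefore be an $\epsilon$-approximate NE, which we decode as above. The integer $1/\epsilon$ is polynomial in $d$, so the reduction runs in polynomial time.
\end{proof}

\subsection{The One-Step Prediction}

We close with a sharper analysis of the algorithm studied in~\cite{AFPS22}, built on the lemmas of that paper. Let $\Lambda\ge1$ bound the operator norms of $\A$ and $\B$, the norms of all strategies, and the Lipschitz constant of $\nabla\cR$ for both players. In this subsection the implied constants may depend on $\Lambda$ and $\OR$.

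\begin{proposition}\label{prop:vanilla}
There are constants $c_1,c_2>0$ for which the following holds. Let $\epsilon\in(0,1]$, and let both players run~\eqref{eq:omd} with $m^{(t)}=u^{(t-1)}$, where $u^{(0)}$ is the utility vector at the initial strategies. Suppose that $\eta\le c_1\epsilon$ and $T\ge c_2/(\epsilon^4\eta^2)$. If no iterate is an $\epsilon$-approximate NE, then both regrets are at most $-\Omega(\epsilon^4\eta T)$. In particular, $\eta=c_1\epsilon$ gives the margin $\Omega(\epsilon^5)$ after $O(\epsilon^{-6})$ repetitions.
\end{proposition}

\begin{proof}
Let $\Sigma_\cX:=\sum_{t=1}^T(\|x^{(t)}-\hx^{(t)}\|^2+\|x^{(t)}-\hx^{(t-1)}\|^2)$, and define $\Sigma_\cY$ likewise. With $y^{(0)}:=\widehat y^{(0)}$, we have $\sum_t\|y^{(t)}-y^{(t-1)}\|^2\le2\Sigma_\cY$. For $\eta\le1$, Corollary~3.1, Lemma~3.3 (with Cauchy--Schwarz) and Proposition~3.2 of~\cite{AFPS22} then give, respectively,
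\[
\reg_\cX^T\le\frac{\OR}\eta+2\eta\Lambda^2\Sigma_\cY-\frac{\Sigma_\cX}{4\eta},\qquad
\Sigma_\cX\le2\eta\Lambda^2\sqrt{2T\Sigma_\cY}+4\eta\Lambda,\qquad
\Sigma_\cX+\Sigma_\cY\ge\frac{\epsilon^2\eta^2T}{9\Lambda^2}.
\]
The first two also hold with the players exchanged, so we may assume that $\Sigma_\cX\ge\Sigma_\cY$. Then $\Sigma_\cX=\Omega(\epsilon^2\eta^2T)$, which exceeds $8\eta\Lambda$ when $c_2$ is large. The second inequality now yields
\[
\Sigma_\cY\ge\frac{\Sigma_\cX^2}{32\eta^2\Lambda^4T}=\Omega(\epsilon^2)\,\Sigma_\cX.
\]
For small $c_1$ this implies $2\eta\Lambda^2\Sigma_\cX\le\Sigma_\cY/(8\eta)$. Therefore both regrets are at most
\[
\frac{\OR}\eta+2\eta\Lambda^2\Sigma_\cX-\frac{\Sigma_\cY}{4\eta}\le\frac{\OR}\eta-\frac{\Sigma_\cY}{8\eta}=\frac{\OR}\eta-\Omega(\epsilon^4\eta T).
\]
The negative term dominates when $c_2$ is large.
\end{proof}

\end{document}
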